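# On Recovering a Ber/G/1/1 Queue From Its Age of Information Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the stationary age of information (AoI) distribution of a Ber/G/1/1 queue determines the queue, when service times are only assumed to have finite mean. It does if the arrival probability, the throughput or the idle fraction is also known. By itself, it determines the throughput within a sharp factor of four. For the Ber/Geo/1/1 queue with parameters $(p,\gamma)$ we find all Ber/G/1/1 queues with the same AoI distribution: there is exactly one for each arrival probability in $[\min(p,\gamma),1]$, and there are no others. A constant service time of $d$ slots exhibits a phase transition: the queue is determined if and only if $2p(d-1)^d\ge d^{d-1}(1-p)^d$. Finally, every service distribution with an exponential moment is undetermined in sufficiently light traffic, whereas a Baire-generic one is determined at every load.

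## I. Introduction

The age of information (AoI) is the time elapsed since the generation of the newest update held by a receiver [1]. Its stationary distribution fixes the average age, all violation probabilities and every average age penalty. It is also what one learns by inspecting the receiver at widely separated times. It is therefore natural to ask how much this distribution reveals about the system behind it.

The forward problem is well understood for bufferless queues. The M/M/1/1 queue was analyzed in [2], and a general formula for the AoI distribution was given in [3]. Renewal inputs were treated in [4], [5]. In particular, [4] shows that the AoI of a blocking queue is a service time plus an independent stationary version of a cycle. Discrete time distributions were obtained in [6], [7]. Zhang and Xu [8] studied the Ber/G/1/1 queue, and Cao [9] recently characterized the AoI of slotted G/G/1/C queues.

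Our question comes from a consistency check in [8]. Having found the joint distribution of the AoI and the age of the packet in service, the authors recover the geometric service distribution from the second marginal. Can the queue be recovered from the first marginal, which is the one the receiver sees? Inverse problems for queues have been studied with other observations, such as probe delays and queue lengths [10]–[12]. We know of no earlier treatment for the AoI distribution.

In this paper, we show that the queues sharing an AoI distribution correspond to tangent lines of one curve. Each arrival probability thus gives one candidate service generating function, and the difficulty is to decide whether all its coefficients are nonnegative. The answer is unexpected even for the main example of [8]. Every Ber/Geo/1/1 queue, however lightly loaded, has exactly the AoI distribution of a queue whose server is never idle.

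Section II gives the model. Section III contains the results, with the longer proofs in the Appendices. Section IV gives numerical examples, and Section V concludes.

## II. System Model and Problem Formulation

A packet arrives at the start of each slot independently with probability $p\in(0,1]$, and is discarded if the server is busy. Service times are independent copies of $B$, where $\Pr\{B=n\}=q_n$ for $n\ge1$ and $\mathbb E B<\infty$. At the end of a packet's last service slot, the AoI is set to its service time. In all other slots the AoI increases by one. We call $(p,q)$ a *system*.

Put $r=1-p$. Each delivery is followed by $I$ idle slots, where $\Pr\{I\ge j\}=r^j$. Define
$$G(z)=\sum_{n\ge1}q_nz^n,\qquad L(z)=1-rz,\qquad Y=\frac{pG}{L},\qquad m=\frac rp+\mathbb EB .$$
The time between deliveries has generating function $Y$ and mean $m$. The throughput is $1/m$, and the fraction of idle slots is $r/(pm)$. Let $z_0$ be the unique point of $(0,1)$ with $Y(z_0)=1/2$.

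Let $\pi_n$ be the long-run fraction of slots with AoI equal to $n$, and put $D(z)=\sum_n\pi_nz^n$. The next lemma is the slotted form of the decomposition in [4]; see also [9].

**Lemma 1.** *We have*
$$m(1-z)D=G(1-Y),\qquad r\le\liminf_{n\to\infty}\pi_n^{1/n}.\tag{1}$$

*Proof.* From one delivery until the next, the AoI takes the values $B_1,\dots,B_1+I+B_2-1$, where $B_1,I,B_2$ are independent. By the law of large numbers,
$$m\pi_n=\Pr\{B_1\le n<B_1+I+B_2\}.\tag{2}$$
Summing against $z^n$ gives the identity. The inequality follows from $m\pi_n\ge\Pr\{B\le n\}r^n$. ∎

*Remark.* After $j\ge1$ unfinished service slots, the completion probability in our model is $\Pr\{B=j+1\mid B>j\}$. The chain in [8] uses $\Pr\{B=j\mid B>j-1\}$. Its general formula therefore describes our queue with service probabilities $q_1,(1-q_1)q_1,(1-q_1)q_2,\dots$. For geometric service the two models coincide.

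**Definition 1.** Two systems are *twins* if they have the same AoI distribution. We write $\mathcal A(p,q)$ for the set of arrival probabilities of all twins of $(p,q)$, including $p$. A system is *identifiable* if it has no twin other than itself.

Primes always refer to a second system and never denote derivatives. We write $F\succeq0$ if all coefficients of the power series $F$ are nonnegative. Square roots of power series have constant term $1$.

## III. Identifiability From the AoI Distribution

### A. What is always determined: Ber/G/1/1 queues

Put $\Psi(z)=4(1-z)D(z)$.

**Theorem 1.**

*(a) The AoI distribution, together with any one of the arrival probability, the throughput and the idle fraction, determines the system. Given $p$, and with $\pi_0=0$,*
$$pm=\min_{0<z<1}\frac{L(z)}{\Psi(z)},\qquad q_n=m(\pi_n-\pi_{n-1})+p\sum_{i+j\le n}q_iq_jr^{n-i-j}.\tag{3}$$

*(b) Twins with $p<p'$ satisfy $1<m/m'<4$. The constant $4$ is best possible.*

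*Proof.* Consider the line
$$\ell(z)=\frac{L(z)}{pm}=\frac{1+(r/p)(1-z)}{m}.$$
By (1), $\ell-\Psi=\ell\,(1-2Y)^2$. Thus $\ell\ge\Psi$ on $(0,1)$, with equality only at $z_0$. This proves the first formula in (3). The second is the coefficient form of (1).

Take two twins with the same arrival probability, throughput or idle fraction. Their lines are, respectively, proportional, equal at $z=1$, or parallel. In each case $\ell-\ell'$ is either identically zero or has no zero in $(0,1)$. It is nonpositive at $z_0$ and nonnegative at $z_0'$, so $\ell=\ell'$. The line determines $p$ and $m$, and then (3) determines $q$.

For (b), the inequalities $\ell(z_0)\le\ell'(z_0)$ and $r'/p'<r/p$ give $m'<m$. Also,
$$1/m'\le\ell'(z_0')=\Psi(z_0')<4/m$$
by (1). For sharpness, take $G(z)=z$, $p<1$, $p'=1$ and
$$G'(z)=\frac12+\frac{(1+\sqrt p)z-1}{2\sqrt{1-rz}} .$$
The coefficients of $(1-rz)^{-1/2}$ decrease, so $G'\succeq0$. Moreover $G'(0)=0$, $G'(1)=1$ and
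$$G'(1-G')=\frac{(1+\sqrt p)^2}{4}\,\frac{z(1-z)}{1-rz}=\frac{(1+\sqrt p)^2}{4}\,G(1-Y).$$
By (1) and $D(1)=D'(1)=1$, the systems are twins with $m/m'=4/(1+\sqrt p)^2$. Let $p\to0$. ∎

Hence a system is identifiable exactly when $\mathcal A(p,q)=\{p\}$. To test a value $p'\in(0,1]$, put $r'=1-p'$, $L'=1-r'z$ and
$$k=\min_{0<z<1}\frac{p}{4Y(1-Y)}\cdot\frac{L'}{L},\qquad c=\frac{k}{p'}.\tag{4}$$
The function tends to infinity at both endpoints, so it has a minimizer $\zeta$. Define the power series
$$P=LL'-4kG(L-pG),\qquad V=\sqrt{L'P/L},\qquad G'=\frac{L'-V}{2p'}.\tag{5}$$

**Lemma 2.**

*(a) $P\ge0$ on $(0,1)$, and $P$ has a zero of order at least two at $\zeta$. If $p'>p$, then $\zeta<z_0$ and $k>p$. If $p'<p$, then $\zeta>z_0$.*

*(b) With $Y'=p'G'/L'$ and $F=G'-cG$,*
$$G'(1-Y')=c\,G(1-Y),\tag{6}$$
$$F\left(1-\frac{2kG+p'F}{L'}\right)=c\,G^2\left(\frac{k}{L'}-\frac pL\right).\tag{7}$$

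*(c) $p'\in\mathcal A(p,q)$ if and only if $G'$ is a probability generating function with finite mean. In that case $G'$ describes the service time of the twin, $c=m'/m$ and $Y'(\zeta)=1/2$.*

*Proof.* The function in (4) equals $LL'/(4G(L-pG))$, which gives the claims about $P$. Its first factor has its unique minimum, equal to $p$, at $z_0$. Its second factor equals $1$ at the origin and has derivative $(p'-p)/L^2$. This proves (a).

The left side of (6) is $(L'^2-V^2)/(4p'L')$, so (6) follows from (5). Substituting $G'=cG+F$ gives (7).

If $G'$ is a probability generating function with finite mean, then (1) and (6) give $m'D'=cmD$. Hence $m'=cm$ and $D'=D$. Conversely, (3) shows that a twin has $p'm'=mk$ and that its line touches $\Psi$ at $\zeta$. Its service generating function therefore solves (6), which has only one power series solution vanishing at $0$. ∎

Note that $V(1)^2=p'^2$ whenever $V$ converges beyond the unit disc. If in addition $V(1)<0$, then $G'(1)=1$, and only $G'\succeq0$ remains to be checked.

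### B. All twins: Ber/Geo/1/1 queue

**Theorem 2.** *Let $q_n=\gamma(1-\gamma)^{n-1}$, with $p,\gamma\in(0,1]$. Then*
$$\mathcal A(p,q)=[\min(p,\gamma),\,1].$$
*For each $p'$ in this interval the twin is unique and is given by (5).*

The proof is in Appendix A. The twin with $p'=1$ has no idle slots. Letting the slot length tend to zero gives a continuous time version, in which rate $\infty$ means that a fresh packet enters service at every delivery.

**Corollary 1.** *Let $\lambda,\mu\in(0,\infty)$ and $\lambda'\in(0,\infty]$. The blocking M/M/1/1 queue with rates $(\lambda,\mu)$ has the AoI distribution of some blocking M/G/1/1 queue with arrival rate $\lambda'$ and finite mean service time if and only if $\lambda'\ge\min(\lambda,\mu)$.*

*Proof.* Let $S$ be the Laplace transform of the service time. By [4], or by the argument for (2), the AoI has transform
$$\frac{S(s)\left[1-S(s)/(1+s/\lambda)\right]}{s\,(1/\lambda+\mathbb EB)}.\tag{8}$$
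For exponential service, the AoI has finite exponential moments of all orders below $\min(\lambda,\mu)$. For any service distribution and finite arrival rate $\lambda'$, the idle periods make the AoI tail at least a constant times $e^{-\lambda't}$. This proves necessity.

For sufficiency, apply Theorem 2 with $p=\lambda\tau$, $\gamma=\mu\tau$ and $p'=\lambda'\tau$, taking $p'=1$ if $\lambda'=\infty$. By Theorem 1(b), $c\in[1/4,4]$, and the means of $\tau B'$ are bounded as $\tau\to0$. Along a subsequence, $c$ converges and $\tau B'$ converges in distribution to a variable with finite mean. Set $z=e^{-s\tau}$ in (6) and take the limit. The numerators in (8) of the two queues are positive multiples of each other. Both transforms tend to $1$ as $s\to0$, so they are equal. ∎

### C. A phase transition: Ber/D/1/1 queue

**Theorem 3.** *Let $B\equiv d$, with $d\ge1$. The system is identifiable if and only if*
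$$2p(d-1)^d\ge d^{d-1}(1-p)^d.\tag{9}$$
*If (9) fails, then $\mathcal A(p,q)$ contains $[p,p+\varepsilon]$ for some $\varepsilon>0$.*

The proof is in Appendix B. Condition (9) has the form $p\ge p_d$. For $d\ge2$, the critical load $\rho_d=dp_d$ satisfies
$$2\rho_d(1-1/d)^d=(1-\rho_d/d)^d,$$
and so $\rho_d\le2$. Passing to the limit gives the following.

**Corollary 2.** *As $d\to\infty$, the critical load tends to the root $\rho_*\approx0.685$ of $\rho e^\rho=e/2$.*

### D. Light-tailed and generic service times

Give the set of finite mean service distributions the complete metric $\sum_n n|q_n-\tilde q_n|$.

**Theorem 4.**

*(a) If $G$ has radius of convergence greater than $1$, then for every sufficiently small $p$ the set $\mathcal A(p,q)$ contains an interval $[p,p+\varepsilon]$ with $\varepsilon>0$.*

*(b) There is a dense $G_\delta$ set of distributions $q$ for which $(p,q)$ is identifiable for every $p\in(0,1]$.*

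The proof is in Appendix C.

## IV. Numerical Results

The table lists the Ber/Geo/1/1 queue with $(p,\gamma)=(1/4,1/2)$ and two of its twins, computed from (3). All three have the same AoI distribution, which begins $\pi_1=0.1$, $\pi_2=0.1375$, $\pi_3=0.140625$.

| $p'$ | $q_1'$ | $q_2'$ | $q_3'$ | Mean service time | Throughput | Idle fraction |
|---|---|---|---|---|---|---|
| 1/4 | 0.500 | 0.250 | 0.125 | 2.00 | 0.200 | 0.600 |
| 1/2 | 0.386 | 0.219 | 0.134 | 2.86 | 0.259 | 0.259 |
| 1 | 0.317 | 0.219 | 0.149 | 3.17 | 0.316 | 0 |

For constant service, the first thresholds are $p_1=1$, $p_2=(3-\sqrt5)/2\approx0.382$, $p_3\approx0.244$ and $p_4\approx0.179$.

## V. Conclusion

The AoI distribution of a Ber/G/1/1 queue leaves at most one real parameter undetermined. Whether that parameter is actually free depends on the service distribution and the load, and we have decided this exactly for geometric and for constant service. In particular, a perfect fit of AoI data to the Ber/Geo/1/1 formula is not enough to establish that service is geometric or that the server is ever idle. For constant service with $d\ge2$ below the threshold, we have shown that $\mathcal A(p,q)$ contains an interval but have not determined the whole set.

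## Appendix A: Proof of Theorem 2

We use two elementary expansions. First, if $b\ge0$, $A\succeq0$ and $A(0)=0$, then
$$1-\sqrt{(1-bz)^2-A}=bz+\sum_{j\ge1}\left|\binom{1/2}{j}\right|\frac{A^j}{(1-bz)^{2j-1}}\succeq0.\tag{10}$$
Second, for $0\le\sigma\le r$, the binomial series and the beta integral give
$$\sqrt{\frac{1-\sigma z}{1-rz}}=1+\sum_{n\ge1}v_nz^n,\qquad v_n=\int_\sigma^r x^{n-1}\nu(dx).\tag{11}$$
Here $\nu(dx)=\frac1\pi\sqrt{\frac{x-\sigma}{r-x}}\,dx$ has total mass $(r-\sigma)/2$.

Put $g=1-\gamma$. Then
$$G=\frac{\gamma z}{1-gz},\qquad L-pG=\frac{(1-z)(1-rgz)}{1-gz},\qquad D=\frac{\gamma z(1-rgz)}{m(1-rz)(1-gz)^2}.$$
By (1), every twin has $r'\le\max(r,g)$, that is, $p'\ge\min(p,\gamma)$.

Conversely, fix $p'\ge\min(p,\gamma)$ with $p'\ne p$. Put $K=k\gamma$, $\omega=1/\zeta>1$ and
$$N(w)=w^2(w-g)^2P(1/w)=(w-r)(w-r')(w-g)^2-4Kw(w-1)(w-rg).$$
By Lemma 2(a), $N\ge0$ on $(1,\infty)$ and $N=(w-\omega)^2Q$, where $Q=(w-\alpha)(w-\beta)$ has real coefficients. We record
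$$\alpha+\beta=r+r'+2g+4K-2\omega,\qquad \alpha\beta=\frac{rr'g^2}{\omega^2},\qquad N(r)=4Kr^2p\gamma.\tag{12}$$
Equation (5) becomes
$$V=\frac{(1-\omega z)U}{1-gz},\qquad U=\sqrt{\frac{(1-\alpha z)(1-\beta z)(1-r'z)}{1-rz}} .$$

**Claim.** *There is a factorization $U=U_1U_2$ such that*

1. *$1-U_1\succeq0$, and $U_1$ converges and is positive on $[0,1/g)$;*
2. *$U_2=\sqrt{(1-\sigma z)/(1-rz)}$ for some $\sigma\in[rg,r]$.*

We first deduce the theorem. Write $U_1=1-\sum_{j\ge1} u_jz^j$. If $g=0$, property 1 forces $U_1=1$. Otherwise, letting $z\uparrow1/g$ gives $\sum_j u_jg^{-j}\le1$. In both cases $U_1/(1-gz)\succeq0$.

By (11), the coefficients of $U_2$ satisfy $v_1\le\gamma/2<\omega-g$, and $v_n\le rv_{n-1}$ for $n\ge2$. Therefore
$$X:=(1-gz)-(1-\omega z)U_2=(\omega-g-v_1)z+\sum_{n\ge2}(\omega v_{n-1}-v_n)z^n\succeq0 .$$
Since
$$V=U_1-X\cdot\frac{U_1}{1-gz},$$
all nonconstant coefficients of $V$ are nonpositive. Hence $q'_n\ge0$ for $n\ge2$, and (6) gives $q_1'=c\gamma>0$. Finally, $V$ converges for $|z|<1/\max(r,g)$ and $V(1)<0$. Lemma 2(c) now gives the twin.

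**Proof of the Claim when $p'>p$.** Here $r'<r$. We show that two of the numbers $\alpha,\beta,r'$, say $a_1$ and $a_2$, lie in $[0,rg]$, and that the third lies in $[rg,r]$. We then take the third as $\sigma$ and put $U_1=\sqrt{(1-a_1z)(1-a_2z)}$. Property 1 follows from $a_1,a_2\le g$ and from (10) with $b=(a_1+a_2)/2$ and $A=(a_1-a_2)^2z^2/4$.

If $g=0$, then $w^2$ divides $N$, so $\alpha=\beta=0$ and we are done. Let $g>0$. We have $Q(0)\ge0$, $Q(r)>0$ and
$$N(rg)=(r-rg)(r'-rg)(g-rg)^2 .$$
If $r'\le rg$, then $Q(rg)\le0$. The roots are thus real and can be ordered as $0\le\alpha\le rg\le\beta<r$, as required.

If $r'>rg$, then $Q(0)>0$ and $Q(rg)>0$. The function
$$y(w)=Y(1/w)=\frac{p\gamma w}{(w-r)(w-g)}$$
is continuous on $[0,rg]$, with $y(0)=0$ and $y(rg)=1$. Choose $w_1\in(0,rg)$ with $y(w_1)=1/2$. In the identity
$$\frac{N(w)}{(w-r)(w-r')(w-g)^2}=1-\frac kp\cdot\frac{r-w}{r'-w}\cdot4y(1-y),$$
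the right side is negative at $w_1$, because $k>p$ and $w_1<r'<r$. So $Q(w_1)<0$, and both $\alpha$ and $\beta$ lie in $(0,rg)$.

**Proof of the Claim when $\gamma\le p'<p$.** Here $r<r'\le g$, and $\alpha,\beta$ may be nonreal. Take $U_2=1$ and $U_1=U$. By partial fractions and (12),
$$\Phi(w):=\frac{(w-r')N(w)}{(w-r)(w-\omega)^2}=(w-b)^2-\Lambda-\frac{\Gamma}{w-r}$$
for some real $\Lambda$, where
$$b=r'+g+2K-\omega,\qquad \Gamma=\frac{(r'-r)N(r)}{(\omega-r)^2}\ge0 .$$
The formula for $N$ gives $\Phi(0)=(r'g/\omega)^2$. This also holds when $r=0$, in which case $\Gamma=0$. Consequently
$$\Lambda\ge b^2-(r'g/\omega)^2 .$$

The equation $N(\omega)=0$ can be written as
$$4K\omega\,(1-Y(\zeta))=(\omega-r')(\omega-g).$$
By Lemma 2(a), $Y(\zeta)>1/2$. It follows that
$$b-\frac{r'g}{\omega}=2K-\frac{(\omega-r')(\omega-g)}{\omega}>0 .$$
Thus $b>0$ and $\Lambda>0$. Since
$$U^2=z^2\Phi(1/z)=(1-bz)^2-\Lambda z^2-\frac{\Gamma z^3}{1-rz},$$
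expansion (10) gives $1-U\succeq0$.

It remains to prove convergence and positivity. The formula for $N$ shows that $Q>0$ on $(g,1]$. On $(1,\infty)$ we have $Q\ge0$, and a zero there would be double, contradicting $\alpha\beta<1$. So $U^2$ is finite and positive on $[0,1/g)$, and $U$ continues analytically along this interval. Pringsheim's theorem [13] states that a series with nonnegative coefficients is singular at its radius of convergence. Applied to $1-U$, it shows that $U$ converges, and hence is positive, on $[0,1/g)$. ∎

## Appendix B: Proof of Theorem 3

For any system, define
$$J(z)=\frac{L-2pG}{1-z/z_0}=1+2p\sum_{j\ge1}z^j\sum_{n>j}q_nz_0^{\,n-j}\succeq0.\tag{13}$$

**Lemma 3.** *Let $p<1$. Suppose that $G$ and a series $M$ have radii of convergence greater than $1/r$, and that*
$$M(0)=1,\qquad 1-M\succeq0,\qquad M(1/r)>0,\qquad 1-JM\succeq0 .$$
*Then $[p,p+\varepsilon]\subset\mathcal A(p,q)$ for some $\varepsilon>0$.*

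*Proof.* Put $T=1-JM$. Then $T\succeq0$, $T(0)=0$ and $T(1/r)<1$, so $J$ has no zero in $|z|\le1/r$. The $n$th coefficient of $M/L$ is at least $r^nM(1/r)$. Hence every coefficient of
$$\frac1{LJ}=\frac ML\cdot\frac1{1-T}\tag{14}$$
is strictly positive.

Choose $R>1/r$, below the radius of convergence of $G$, such that $J\ne0$ on $|z|\le R$. Let $p'=p+\delta$ with $\delta\downarrow0$, so that $L'=L+\delta z$.

*Step 1: an analytic square root.* Evaluating (4) at $\zeta$ and at $z_0$ gives
$$\frac{p\zeta}{L(\zeta)}\le\frac{k-p}{\delta}\le\kappa:=\frac{pz_0}{L(z_0)}.\tag{15}$$
With $H_0=L-2pG$, we thus have $P=H_0^2+O(\delta)$ uniformly on $|z|\le R$. By Rouché's theorem, for small $\delta$ the function $P$ has exactly two zeros there, and both tend to $z_0$. By Lemma 2(a) they form a double zero at $\zeta$. In particular, $(k-p)/\delta\to\kappa$.

It follows that $P=H^2$, with $H=\sum_n h_nz^n$ analytic on the closed disc and $H(0)=1$. The function $H/((1-z/\zeta)J)$ equals $1$ at the origin. Its square tends uniformly to $1$ on $|z|=R$, and hence on the disc. So the function itself tends uniformly to $1$, and $H\to H_0$. On $|z|=R$ we obtain
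$$H-H_0=\frac{P-H_0^2}{H+H_0}=O(\delta).$$
Cauchy's estimate gives, uniformly in $n\ge2$,
$$h_n=-2pq_n+O(\delta R^{-n}).\tag{16}$$
Also, $V=H\sqrt{L'/L}$ converges for $|z|<1/r$, and $V(1)<0$ because $H(1)\to-p$. We need only show that $G'\succeq0$.

*Step 2: large indices.* By (11) with $\sigma=r'$,
$$[z^n]V=h_n+\int_{r'}^{r}x^{n-1}\Big(\sum_{j<n}h_jx^{-j}\Big)\nu(dx).$$
Fix $r_1\in(1/R,r)$ and take $\delta<r-r_1$. As $n\to\infty$ and $\delta\to0$, the inner sum tends, uniformly in $x\in[r',r]$, to
$$H_0(1/r)=-2pG(1/r)\le-2p.$$
The mass of $\nu$ is $\delta/2$. By (16), there are $C$ and $n_0\ge2$, independent of small $\delta$, such that
$$2p'q_n'=-[z^n]V\ge\delta\left(\tfrac p2\,r_1^{\,n-1}-CR^{-n}\right)>0\qquad(n\ge n_0).$$

*Step 3: small indices.* We have $F\to0$ coefficientwise as $\delta\to0$. Moreover,
$$\frac k{L'}-\frac pL=\frac{(k-p)L-p\delta z}{LL'},\qquad \kappa L-pz=\kappa\left(1-\frac z{z_0}\right).$$
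Hence (7) gives, coefficientwise,
$$\frac F\delta\longrightarrow\frac{\kappa\,G^2}{LJ}.$$
Let $d_0=\min\{n:q_n>0\}$. By (7), the coefficients of $F$ below degree $2d_0$ vanish exactly. By (14), those of degree $2d_0\le n<n_0$ are positive for small $\delta$. Thus $q_n'=cq_n+[z^n]F\ge0$ for $n<n_0$. ∎

Now let $G=z^d$. If $p=1$, then (9) holds and $D$ is a polynomial, so (1) forces $p'=1$ for every twin.

Assume $p<1$ and put $\theta=rz_0$. Then $2p(\theta/r)^d=1-\theta$. The left side increases in $\theta$ and the right side decreases. Therefore (9) is equivalent to $\theta\le(d-1)/d$.

**Suppose $\theta>(d-1)/d$.** With $t=rz$, equation (13) reads
$$J=1+(1-\theta)\sum_{j=1}^{d-1}(t/\theta)^j .$$
Take
$$M=1-\frac{1-\theta}{\theta}\sum_{j=1}^{d-1}t^j .$$
For $1\le n<d$, the coefficient of $t^n$ in $JM$ vanishes, because
$$1+(1-\theta)\sum_{j=1}^{n-1}\theta^{-j}=\theta^{1-n}.$$
For $n\ge d$, it is a sum of nonpositive terms. Thus $1-JM\succeq0$. Finally,
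$$M(1/r)=1-(d-1)(1-\theta)/\theta>0.$$
Lemma 3 gives an interval of twins.

**Suppose $\theta\le(d-1)/d$.** Then $d\ge2$. The series $D$ converges for $|z|<1/r$, so (1) excludes $p'<p$.

Let $p'>p$ and put $x=(p'-p)/r\in(0,1]$. The upper bound in (15) follows from (4) for every $\delta>0$, and it gives
$$k\le p\left(1+\frac{x\theta}{1-\theta}\right)\le p\,(1+(d-1)x).$$
The bracket on the left of (7) is $1+O(z^d)$. Taking the coefficient of $z^{3d-1}$, we find
$$q'_{3d-1}=c\left(kr'^{\,d-1}-pr^{d-1}\right)\le cpr^{d-1}\left[(1+(d-1)x)(1-x)^{d-1}-1\right].$$
This is negative, since $(1+(d-1)x)(1-x)^{d-1}\le(1-x^2)^{d-1}<1$. So there is no twin with $p'>p$, and the system is identifiable. ∎

## Appendix C: Proof of Theorem 4

**(a)** Take $M=2-J$. By (13), $1-M=J-1\succeq0$ and $1-JM=(J-1)^2\succeq0$. Since
$$1-z_0\le1-rz_0=2pG(z_0)\le2p,$$
we have $z_0\to1$ as $p\to0$. For small $p$ the series $G$ and $J$ converge beyond $1/r$, and
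$$J(1/r)=\frac{rz_0\,G(1/r)}{G(z_0)}\longrightarrow1 .$$
Thus $M(1/r)>0$ for small $p$, and Lemma 3 applies.

**(b)** Consider the following conditions on an index $n$:

- (i) $\Pr\{B>n\}<n^{-n}$;
- (ii) $q_n>n^{-2}$ and $\Pr\{n/3<B<n\}<2^{-n}$.

For every $n_0$, the distributions satisfying (i) for some $n\ge n_0$ form an open set. It is dense because it contains all finitely supported distributions. The corresponding set for (ii) is also open and dense: start from a finitely supported distribution and move mass $2n^{-2}$ to a large $n$, which changes it by $O(1/n)$ in the metric.

By Baire's theorem, the distributions satisfying each of (i) and (ii) for infinitely many $n$ form a dense $G_\delta$ set. Fix such a $q$, any $p\in(0,1]$, and a twin $(p',q')$.

If $n$ satisfies (i) and $j\ge3$, then (2) gives
$$m\pi_{jn}\le2n^{-n}+r^{(j-2)n}.$$
By (1), $r'\le r^{(j-2)/j}$. Letting $j\to\infty$ shows that $p'\ge p$.

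Suppose $p'>p$. By Lemma 2, $Y'(\zeta)=1/2$ and $\eta:=1-2Y(\zeta)>0$. For a series $A$, let $\langle A\rangle_n$ be the sum of its terms of degree at least $n$, evaluated at $\zeta$.

Split $Y'=Y_1+Y_2$ into the terms of degree below $n$ and the rest. Then
$$\langle Y'-Y'^2\rangle_n=Y_2(\zeta)\big(1-2Y'(\zeta)\big)+Y_2(\zeta)^2-\langle Y_1^2\rangle_n\le\zeta^{2n}.\tag{17}$$
Split $G=G_1+G_2$ in the same way. By (6),
$$Y'-Y'^2=\frac{kG_1}{L'}-c\,\frac{p'}{L'}\,\frac pL\,G_1^2+\frac{kG_2}{L'}\left(1-\frac{p(2G_1+G_2)}{L}\right).$$
The first term has nonnegative coefficients. The last term contains only degrees at least $n$, and its value at $\zeta$ is at least $k\eta q_n\zeta^n$. The middle term contributes at least $-c\epsilon_n\zeta^n$ to $\langle\cdot\rangle_n$, where, for independent idle and service times,
$$\epsilon_n=\Pr\{I+I'+B_1+B_2\ge n,\ B_1<n,\ B_2<n\}.$$
Comparison with (17) gives
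$$k\eta\,q_n\le\zeta^n+c\,\epsilon_n .$$

If $n$ satisfies (ii), then $\epsilon_n\le2^{1-n}+\Pr\{I+I'\ge n/3\}$. So $q_n$ is exponentially small along these indices, which contradicts $q_n>n^{-2}$. Hence $p'=p$, and Theorem 1(a) gives $q'=q$. ∎
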